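# Optimal Control of Interbank Contagion with Many Core Banks

Claude

*Autonomous unpublished manuscript*

## Abstract

Minca and Sulem (2014) choose government equity infusions in a network of $n$ banks by solving one convex problem for each subset of the eligible (core) banks. We show that, for approximate solutions, the size of the core can be replaced by the order $\nu$ of the largest diagonally dominant submatrix of its relative liabilities. Suppose that the dividend rate is at most one and that a positive lower bound on the optimal loss $L^*$ is known. A deterministic algorithm then achieves a loss of at most $(1+\varepsilon)L^*$ while exceeding the budget $M$ by at most $\varepsilon(M+L^*)$. Up to a logarithmic factor, it uses $n^{O(\nu/\varepsilon^6)}$ arithmetic operations and solutions of single-bank equations. Under the Exponential Time Hypothesis, the dependence of the exponent on $\nu$ is optimal up to logarithmic factors. Some overrun is necessary unless P = NP: with a strict budget, the problem is NP-hard to approximate within any constant factor, even with two core banks. We also show that the enumeration of subsets can miss the optimum.

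Keywords: Systemic risk, Bank runs, Financial networks, Bail-outs, Approximation schemes.

# 1 Introduction

A government that recapitalizes banks during a crisis must decide how to divide a limited budget. Network models make this decision quantitative. Without default costs, the clearing model of Eisenberg and Noe (2001) leads to a linear program. With default costs, as in Rogers and Veraart (2013), payments jump at the solvency threshold and the decision becomes combinatorial.

Minca and Sulem (2014) study it in a model that also includes runs by short term creditors. Only the banks in a set $\mathcal C$ may receive equity. Their main result, Theorem 8, splits the problem into $2^{|\mathcal C|}$ convex problems, and is therefore aimed at small cores. Fukker and Kok (2021) apply related combinatorial methods to the euro area.

Later work has established hardness in several neighboring models, see Jackson and Pernoud (2020), Egressy and Wattenhofer (2021), Klages-Mundt and Minca (2021) and Kanellopoulos et al. (2022). Egressy and Wattenhofer leave the design of approximation algorithms open. The guarantees known to us concern other settings. Klages-Mundt and Minca obtain a ratio $1-1/e-\varepsilon$ in expectation when failure thresholds are random. Papachristou and Kleinberg (2021) treat discrete bail-outs without default costs, and Dasaratha et al. (2024) characterize optimal policies in large diversified networks with a block structure. Mixed-integer formulations, such as those of Ararat and Meimanjan (2019), allow default costs but do not give polynomial running times.

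We ask the following questions. Can nearly optimal infusions be computed when the core is large? Which feature of the network decides this? How much must be conceded on the budget?

The answers depend on one parameter. Call a group of core banks *separated* if, when each member leaves one dollar of debt unpaid, each member accounts for more than half of the direct loss of some creditor. Let $\nu$ be the size of the largest such group. It never exceeds the rank of the (nonzero) matrix of core liabilities, and it can be far smaller. It is bounded for complete networks whose exposures are within a constant factor of product form, and logarithmic for dense random networks with such exposures (Proposition 12).

Our main result (Theorem 6) is an approximation scheme with exponent $O(\nu/\varepsilon^6)$, at the price of a budget overrun of $\varepsilon(M+L^*)$. It needs a dividend rate of at most one, a monotone outflow schedule, the ability to solve the equation of a single bank, and a positive lower bound on $L^*$. The network and the balance sheets are arbitrary. For bounded $\nu$ and fixed $\varepsilon$, the running time is polynomial whatever the size of the core.

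Our second result (Theorem 11) shows that the form of this guarantee is largely forced. Unless P = NP, the overrun cannot be zero, and it cannot be an arbitrarily small multiple of $M$ alone. Under the Exponential Time Hypothesis (ETH), the exponent is optimal in $\nu$ up to logarithmic factors. Moreover, every explicit family of core matrices with large $\nu$ becomes hard for a suitable choice of balance sheets and of debts among the non-core banks.

The comparison with Minca and Sulem requires one correction. Their enumeration excludes infusions into banks that remain insolvent. Such infusions can be optimal, because they reach creditors that are not eligible themselves (Proposition 4). Our benchmark is the optimum over all admissible infusions.

The plan of the algorithm is to guess aggregate quantities, solve a linear program and round, as in the schemes for dense problems of Arora et al. (1999). The guesses are generated by multiplicative updates, in the manner of Trevisan et al. (2009) and Hardt and Rothblum (2010). For zero-one matrices, $\nu$ is the non-redundancy that Brakensiek and Guruswami (2024) show to govern sparsification, and our treatment of influential rows is related to the sensitivities of Langberg and Schulman (2010). Two difficulties are specific to contagion. A non-core bank may fail after an arbitrarily small error, so all errors must be one-sided. In addition, rescue costs depend on the equilibrium that we are trying to find.

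Section 2 recalls the model. Section 3 states the problem, gives the main results and bounds $\nu$ in examples. Section 4 concludes, and two appendices contain the longer proofs.

# 2 The model

The model is that of Minca and Sulem (2014). Inequalities between vectors are componentwise, and $|x|$ is the $\ell^1$ norm.

## 2.1 Banks and their balance sheets

There are $n\ge2$ banks.

**Debt.** Bank $i$ has stable debt $\ell_i$ and unstable short term debt $s_i$, with total $D_i:=\ell_i+s_i>0$. It owes $\ell_i\pi_{ij}$ to bank $j$, where $\sum_j\pi_{ij}\le1$. We write $P_{ij}:=\ell_i\pi_{ij}/D_i$.

**Assets.** Bank $i$ holds cash $\gamma_i\ge0$, an illiquid asset worth $y_i\ge0$, and interbank claims $Z_i:=\sum_jP_{ji}D_j$. Its fundamental capital is $c_i:=y_i+\gamma_i+Z_i-D_i$.

The core $\mathcal C\subseteq[n]$ has $k\ge1$ members. The **core matrix** $A$ consists of the rows of $P$ indexed by $\mathcal C$. A **strategy** is a vector $\xi\in\mathbb R^n_+$ of cash infusions that vanishes outside $\mathcal C$. Infusions pay a preferred dividend at rate $d$.

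## 2.2 Runs and contagion

When the asset-to-debt ratio of a bank is $x\ge1$, creditors withdraw a fraction $g(x)\in[0,1]$ of its unstable debt. Early sales of the illiquid asset fetch a price $p\in(0,1]$, and an insolvent bank sells all of it. The dead-weight loss is

$$
\Delta_i(x,\xi_i):=\begin{cases}(1-p)\Big(\dfrac{(s_ig(x)-\gamma_i-\xi_i)^+}{p}\wedge y_i\Big),&x\ge1,\\[2mm](1-p)y_i,&x<1.\end{cases}
$$

**Assumption 1.** *The function $g$ is non-increasing, and $0\le d\le1$.*

This assumption is in force throughout. We need neither convexity of $g$ nor a bound on its slope.

Suppose that bank $i$ writes down its interbank claims by $z\in[0,Z_i]$. Let $\rho_i(z,\xi_i)$ be the largest solution of

$$
x=1+\frac{c_i+\xi_i-z-\Delta_i(x,\xi_i)}{D_i}.\tag{1}
$$

The right side is nonnegative, bounded and non-decreasing in $x$, so $\rho_i$ exists by Tarski's theorem. With $\Delta=\Delta_i(\rho_i(z,\xi_i),\xi_i)$, define the **unpaid debt** and the **loss** of the bank by

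$$
\begin{aligned}
u_i(z,\xi_i)&:=D_i(1-\rho_i(z,\xi_i))^+=(z+\Delta-c_i-\xi_i)^+,\\
\lambda_i(z,\xi_i)&:=\Delta+d\xi_i+(z+\Delta+d\xi_i-c_i)^+.
\end{aligned}\tag{2}
$$

**Lemma 1.** *The functions $u_i$ and $\lambda_i$ are non-decreasing in $z$, and $\lambda_i\ge\max(u_i,d\xi_i,c_i^-)$. For $e\ge0$,*

$$
u_i(z,\xi_i+e)\le(u_i(z,\xi_i)-e)^+,\qquad \lambda_i(z,\xi_i+e)\le\lambda_i(z,\xi_i)+2de.
$$

*Proof.* The right side of (1) decreases with $z$ and increases with $\xi_i$, and so does its largest fixed point. Hence $\Delta$ is non-decreasing in $z$ and non-increasing in $\xi_i$. All claims now follow from (2). $\square$

An **operation** is an arithmetic operation, a comparison, or an evaluation of some $\rho_i$. For rational data and piecewise linear $g$, our operation counts give ordinary running times after multiplication by a polynomial in the input length.

## 2.3 Equilibrium under intervention

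The equilibrium $R(\xi)$ is the largest vector $x\ge0$ that solves (1) for all $i$, with write-downs $z_i=\sum_jP_{ji}D_j(1-x_j)^+$. Writing $R_i=R_i(\xi)$, the total loss is

$$
L(\xi):=\sum_i\Big[\Delta_i(R_i,\xi_i)+D_i(R_i-1)^-+d\xi_i+\big(D_i(R_i-1)^+-(1+d)\xi_i\big)^-\Big].\tag{3}
$$

This is Eq. (12) of Minca and Sulem, with the sign in the last term taken from their Eqs. (8), (20) and (21).

We also need the response of the non-core banks to given losses from the core. For $0\le v\le A^\top D_{\mathcal C}$, let $(\hat u_i)_{i\notin\mathcal C}$ be the least solution in $\prod_{i\notin\mathcal C}[0,D_i]$ of

$$
\hat u_i=u_i\Big(v_i+\sum_{l\notin\mathcal C}P_{li}\hat u_l,\,0\Big),\tag{4}
$$

and set $z_i(v):=v_i+\sum_{l\notin\mathcal C}P_{li}\hat u_l$ for all $i\in[n]$.

**Lemma 2.** *Fix a strategy $\xi$. Let $u^*_i:=D_i(1-R_i(\xi))^+$ and $z^*:=P^\top u^*$.*

*(i) We have $u^*_i=u_i(z_i^*,\xi_i)$ and $L(\xi)=\sum_i\lambda_i(z^*_i,\xi_i)$.*

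*(ii) If $v\le A^\top u^*_{\mathcal C}$, then $z(v)\le z^*$.*

*(iii) If $\sum_{j\in\mathcal C}A_{ji}\,u_j(z_j(v),\xi_j)\le v_i$ for all $i$, then $L(\xi)\le\sum_i\lambda_i(z_i(v),\xi_i)$.*

*(iv) Both $L(\xi)$ and $z(v)$ can be computed in $n^{O(1)}$ operations.*

*Proof.* The map $T(q)_i:=u_i((P^\top q)_i,\xi_i)$ is monotone on $\prod_i[0,D_i]$. Let $q$ be its least fixed point. The ratios $\rho_i((P^\top q)_i,\xi_i)$ solve the equilibrium equations. Let $x$ be any solution, with unpaid debts $q'$. Then $x_i\le\rho_i((P^\top q')_i,\xi_i)$, so $T(q')\le q'$. It follows that $q\le q'$ and $x_i\le\rho_i((P^\top q)_i,\xi_i)$. Thus $u^*=q$ and $R_i=\rho_i(z^*_i,\xi_i)$. The second and fourth terms in (3) add up to $((1+d)\xi_i-D_i(R_i-1))^+$, which together with (1) gives (i).

Under the hypothesis of (ii), the non-core part of $u^*$ is a supersolution of (4), so it dominates $\hat u$. For (iii), extend $\hat u$ to the core by $\hat u_j:=u_j(z_j(v),\xi_j)$. Then $P^\top\hat u\le z(v)$, hence $T(\hat u)\le\hat u$ and $z^*\le z(v)$. Now apply Lemma 1.

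For (iv) we use the fictitious default algorithm, described here for $T$; the case of (4) is identical. Whenever $u_i$ is positive, it equals $z+(1-p)y_i-c_i-\xi_i$. Maintain a vector $q\le u^*$ and a set $F$, initially empty, with $q=T(q)>0$ on $F$ and $q=0$ elsewhere. Let $F'$ be the support of $T(q)$. If $F'=F$, then $q=u^*$.

Otherwise $e:=T(q)-q\ge0$ has support $F'\setminus F$. Let $Q$ be the restriction of $P$ to $F'$. Iterating $T$ on the coordinates in $F'$ gives the partial sums of $q+\sum_m(Q^\top)^me$, which stay below $u^*$. If $I-Q$ were singular, $F'$ would contain a nonempty set of banks owing all their debt within that set. By induction $F$ contains no such set, so $e$ would have positive mass on it and the series would diverge. One linear system therefore gives the limit, and we continue with $F'$. There are at most $n$ rounds. $\square$

# 3 Government optimization problem

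## 3.1 Problem statement

Let $\mathcal A_M$ be the set of strategies with $|\xi|\le M$.

**Problem 3.** *Minimize $L(\xi)$ over $\xi\in\mathcal A_M$.*

We denote the infimum by $L^*$, or by $L^*(M)$. A strategy is **$\varepsilon$-optimal** if

$$
L(\xi)\le(1+\varepsilon)L^*\quad\text{and}\quad|\xi|\le M+\varepsilon(M+L^*).
$$

## 3.2 Problem solution

We first check that infusions into insolvent banks must be considered.

**Proposition 4.** *There is a system in which the unique optimal strategy gives the whole budget to a bank that remains insolvent.*

*Proof.* Take two banks, with $\mathcal C=\{1\}$, $M=1$, $p=1/2$, $d=0$ and no unstable debt. Bank 1 has cash 6, no other assets, and owes 10 to bank 2. Bank 2 has no cash, holds $y_2=10$, and owes 17 to outside creditors. Then $c_1=-4$ and $c_2=3$.

For every $\xi_1\le1$, bank 1 is insolvent, with $u_1=4-\xi_1$ and $\lambda_1=4$. If $\xi_1<1$, bank 2 fails and $L=15-\xi_1$. If $\xi_1=1$, bank 2 survives and $L=4$. $\square$

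On this system the enumeration of Minca and Sulem returns $\xi=0$, with loss 15. Their Proposition 6 and Theorem 8 therefore do not hold for Problem 3 as stated.

**Definition 5.** A set $J\subseteq\mathcal C$ is **separated** if each $j\in J$ has a *witness* $i\in[n]$ such that

$$
A_{ji}>\sum_{l\in J\setminus\{j\}}A_{li}.
$$

The **separation number** $\nu$ is the largest size of a separated set. If $A=0$, we put $\nu=1$.

Distinct members of $J$ have distinct witnesses, and subsets of separated sets are separated. Our first main result is the following.

**Theorem 6.** *Let Assumption 1 hold. Given $\varepsilon\in(0,1]$ and $L_0>0$, a deterministic algorithm finds a strategy $\xi$ with*

$$
L(\xi)\le(1+\varepsilon)\bar L,\qquad|\xi|\le M+\varepsilon(M+\bar L),\qquad\text{where }\bar L:=\max(L^*,L_0),
$$

*in $n^{O(\nu/\varepsilon^6)}\log(2+L(0)/L_0)$ operations. The implied constant is absolute, and the algorithm need not know $\nu$.*

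If $L_0\le L^*$, the output is $\varepsilon$-optimal. When some bank is fundamentally insolvent, Lemma 1 shows that $L_0=\sum_ic_i^-$ is such a bound.

*Proof.* Apply Proposition 9 below, with accuracy $\varepsilon/3$, to the targets $B=L_0(1+\varepsilon/3)^m$ for $m=1,2,\dots$, until it returns a strategy. This happens at the latest for the first $B>\bar L$. Hence $B\le(1+\varepsilon/3)\bar L$, and both bounds follow. Since $L^*\le L(0)$, there are $O(\varepsilon^{-1}\log(2+L(0)/L_0))$ calls. $\square$

**A short list of candidates for the losses leaving the core.** Fix $\delta\le1/100$ with $1/\delta$ an integer, and a trial value $\nu'\ge1$ for $\nu$. Put

$$
t:=\frac{4\nu'}{\delta},\qquad\eta:=\frac{\delta^2}{5\lceil\ln4n\rceil}.
$$

In the next lemma, $x$ stands for the unknown unpaid debts of the core and $w$ for a known upper bound on them.

**Lemma 7.** *Let $w\in\mathbb R_+^{\mathcal C}$ with $|w|\le2/\delta$. Call $j\in\mathcal C$ large if $w_j>\eta/t$, and small otherwise. In $n^{O(\nu'/\delta^5)}$ operations, one can either certify that $\nu>\nu'$ or list pairs $(a,V)\in\mathbb R_+^{\mathcal C}\times\mathbb R^n_+$, with $a$ supported on the large banks, that have the following property. For every $x$ with $0\le x\le w$, there are a listed pair and a vector $0\le x'\le x$ such that*

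*(i) $|x-x'|\le4\delta$, and $x'_j=a_j$ for large $j$;*

*(ii) $v:=A^\top a+(1-2\delta)V$ satisfies $v\le A^\top x$;*

*(iii) for every $i$, the sum $\sum_{j\text{ small}}x_j'A_{ji}$ is at most $(1+3\delta)V_i$, and each of its terms is at most $\eta V_i$.*

The proof is in Appendix A. It is the only place where the algorithm uses Definition 5. We also need a standard form of the deterministic rounding of Raghavan (1988).

**Lemma 8.** *Each of at most $k$ banks must select one option from a finite menu. Resource $r$ has capacity at most 2, and each option consumes an amount of it in $[0,\eta_r]$. Suppose that $\sum_r\exp(-\delta^2/(5\eta_r))\le2/3$. If some selection respects all capacities, then one that exceeds no capacity by more than $2\delta$ can be found in time polynomial in $k/\delta$ and in the numbers of options and resources.*

*Proof.* Round consumptions and capacities down to multiples of $\delta/k$. This preserves feasibility and changes each total consumption by at most $\delta$. By linear programming, find distributions on the menus that respect the capacities in expectation.

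Under independent selection, the consumption of resource $r$ has variance at most $2\eta_r$. By Bernstein's inequality, it exceeds its mean by $\delta$ with probability at most $\exp(-\delta^2/(5\eta_r))$. The exponential moments behind these bounds are products over banks, and their sum is at most $2/3$. Fix the options one at a time so that the conditional expectation of this sum stays below 1. $\square$

**The sub-problem with a given loss target.** The bound $w$ is not known in advance. We build it from the costs of rescuing the core banks, which we learn from below in at most $2/\delta+1$ rounds.

**Proposition 9.** *Given $B>0$ and $\varepsilon\in(0,1]$, in $n^{O(\nu/\varepsilon^6)}$ operations one can either find a strategy with*

$$
L(\xi)\le(1+\varepsilon)B,\qquad|\xi|\le M+\varepsilon(M+B),\tag{5}
$$

*or correctly report that no strategy in $\mathcal A_M$ has loss at most $B$.*

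*Proof.* Since $L(\xi)\ge d|\xi|$, we may lower $M$ so that $dM\le B$. Choose the unit of money so that $M+B=1$. Then

$$
d=dM+dB\le2B.\tag{6}
$$

Let $\delta:=1/\lceil100/\varepsilon\rceil$, and call the multiples of $\delta/k$ in $[0,2]$ *grid points*. Start with $\nu'=1$. Whenever Lemma 7 certifies that $\nu>\nu'$, double $\nu'$ and restart. Thus $\nu'\le2\nu$ throughout.

The algorithm generates candidate strategies and tests each against (5), using Lemma 2(iv). It suffices to show that some candidate passes when there is a strategy $\xi^*\in\mathcal A_M$ with $L(\xi^*)\le B$. Let $u^*$ and $z^*$ be the unpaid debts and write-downs under $\xi^*$. By Lemma 1, $|u^*|\le B$.

*Step 1: the search tree.* The nodes are vectors $h\in\mathbb R_+^{\mathcal C}$ with $|h|\le2$, and the root is $0$. At a node $h$, apply Lemma 7 with $w=h/\delta$. For each listed pair whose vector $v$ satisfies $v\le A^\top D_{\mathcal C}$, compute $z=z(v)$ and generate candidates by Steps 3 and 4 below.

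Next, let $h_j^+$ be the least grid point that is at least $h_j$ and satisfies $u_j(z_j,h_j^+)=0$. If all these exist and $|h|+\delta<|h^+|\le2$, make $h^+$ a child of $h$. The depth is at most $2/\delta$, so the tree has $n^{O(\nu/\delta^6)}$ nodes.

Follow the path that takes, at each node, the pair provided by Lemma 7 for

$$
x:=u^*_{\mathcal C}\wedge w.
$$

On this path $v\le A^\top u^*_{\mathcal C}$, so $z\le z^*$ by Lemma 2(ii). Lemma 1 gives $u_j(z_j,\xi_j^*+u_j^*)=0$. By induction along the path, $h_j^+$ exists and is at most $\xi_j^*+u_j^*$ rounded up to the grid. In particular $|h^+|\le M+B+\delta\le2$. The path can therefore end only at a node where

$$
|h^+-h|\le\delta.\tag{7}
$$

Fix this node, together with the corresponding $a,V,v,z,x,x'$.

*Step 2: a comparison strategy.* For $j\in\mathcal C$, put

$$
e_j:=\begin{cases}x_j-x_j'&\text{if }u_j^*\le w_j,\\ h_j^+&\text{otherwise.}\end{cases}
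$$

In the first case $x_j=u^*_j$, and these terms add up to at most $4\delta$. In the second case $h_j<\delta u_j^*$, so by (7) these terms add up to at most $\delta+\delta|u^*|\le2\delta$.

Let $\xi_j^\circ$ be $\xi_j^*+e_j$ rounded up to the grid. Then $|\xi^\circ-\xi^*|\le7\delta$. Write $\Lambda(\xi):=\sum_i\lambda_i(z_i,\xi_i)$. Lemma 1, the definition of $h^+$ and (6) give

$$
u_j(z_j,\xi_j^\circ)\le x'_j\quad(j\in\mathcal C),\qquad|\xi^\circ|\le M+7\delta,\qquad\Lambda(\xi^\circ)\le(1+28\delta)B.\tag{8}
$$

*Step 3: rounding.* Put $\eta_0:=\delta^2/10$. By (8), at most $40/\delta^2$ core banks have $\xi_j^\circ>\eta_0$ or $\lambda_j(z_j,\xi_j^\circ)>\eta_0B$. The algorithm tries all $n^{O(1/\delta^3)}$ possibilities for these banks and their infusions. Consider the correct one.

The menu of every other core bank $j$ consists of the grid points $\xi_j\le\eta_0$ with $\lambda_j(z_j,\xi_j)\le\eta_0B$ for which $q_j:=u_j(z_j,\xi_j)$ satisfies

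$$
q_j\le a_j\ \text{ if $j$ is large},\qquad q_jA_{ji}\le\eta V_i\ \text{ for all $i$ if $j$ is small}.\tag{9}
$$

The banks already fixed satisfy (9) as well, by (8) and Lemma 7. We impose the resource constraints

$$
|\xi|\le M+7\delta,\qquad\frac{\Lambda(\xi)}B\le1+28\delta,\qquad\sum_{j\text{ small}}\frac{q_jA_{ji}}{V_i}\le1+3\delta\quad\text{whenever }V_i>0,
$$

moving the contributions of fixed and non-core banks to the right side.

By (8) and Lemma 7, $\xi^\circ$ is a feasible selection. Lemma 8 applies, with $\eta_r=\eta_0$ for the first two resources and $\eta_r=\eta$ for the others, because $2\exp(-2)+1/4<2/3$. It yields a strategy $\xi'$ whose unpaid debts $q_j=u_j(z_j,\xi_j')$ satisfy (9), and

$$
|\xi'|\le M+9\delta,\qquad\Lambda(\xi')\le(1+30\delta)B,\qquad\sum_{j\text{ small}}q_jA_{ji}\le(1+5\delta)V_i.
$$

The last inequality also holds when $V_i=0$, by (9).

*Step 4: removing the error.* The candidate $\xi$ is obtained from $\xi'$ by adding $7\delta q_j$ to the infusion of each small bank. Since $|q|\le\Lambda(\xi')\le2B$, this costs at most $14\delta B$. By Lemma 1, the unpaid debt of a small bank falls to at most $(1-7\delta)q_j$. Hence, for every $i$,

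$$
\sum_{j\in\mathcal C}A_{ji}\,u_j(z_j,\xi_j)\le(A^\top a)_i+(1-7\delta)(1+5\delta)V_i\le v_i.
$$

Lemma 2(iii) and Lemma 1 now give $L(\xi)\le\Lambda(\xi)\le(1+58\delta)B$. Also $|\xi|\le M+23\delta$. Thus (5) holds. $\square$

**The case of a strict budget.** If no overrun is allowed, an additive guarantee still holds for most budgets.

**Corollary 10.** *Let $Y:=L(0)>0$ and $\varepsilon\in(0,1]$. For every $M\in[0,Y]$, a strategy $\xi^M\in\mathcal A_M$ can be computed in $n^{O(\nu/\varepsilon^{12})}$ operations, such that $L(\xi^M)\le L^*(M)+\varepsilon Y$ for all $M$ outside a set of Lebesgue measure at most $\varepsilon Y$.*

*Proof.* Let $\varepsilon':=\varepsilon^2/8$ and $\tau:=2\varepsilon'Y\le\varepsilon Y/4$. If $M<\tau$, return $0$. Otherwise apply Theorem 6 with budget $M-\tau$, accuracy $\varepsilon'$ and $L_0=\varepsilon'Y$. The output lies in $\mathcal A_M$, and its loss is at most $L^*(M-\tau)+\tau$.

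The function $L^*$ is non-increasing with values in $[0,Y]$, so

$$
\int_\tau^Y\big(L^*(M-\tau)-L^*(M)\big)\,\mathrm dM\le\tau Y.
$$

The integrand therefore exceeds $\varepsilon Y/2$ on a set of measure at most $2\tau/\varepsilon=\varepsilon Y/2$. $\square$

**Can the guarantee be improved?** Our second main result limits possible improvements of both the overrun and the exponent. ETH is the hypothesis that 3-SAT cannot be solved in time subexponential in the number of variables. We write $N$ for the input length.

**Theorem 11.** *There are absolute constants $\varepsilon_0,\kappa>0$ such that the following hold for every fixed $K\ge1$, already for acyclic networks with rational data, no unstable debt, $p=1/2$ and $d=0$.*

*(a) It is NP-hard to find $\xi\in\mathcal A_M$ with $L(\xi)\le KL^*$, even when $|\mathcal C|=2$.*

*(b) It is NP-hard to find a strategy with $|\xi|\le(1+\varepsilon_0)M$ and $L(\xi)\le KL^*$, even when $\nu=1$.*

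*(c) Under ETH, no algorithm finds an $\varepsilon_0$-optimal strategy in time $N^{O(\nu/\log^\kappa\nu)}$ for all large $\nu$.*

*(d) Let $(A_m)_{m\ge1}$ be any sequence of nonnegative rational matrices with row sums at most one, where $A_m$ has separation number $m$. Suppose that $A_m$, a largest separated set and its witnesses can be computed in time $m^{O(1)}$. Under ETH, no algorithm finds an $\varepsilon_0$-optimal strategy in time $2^{m/\log^\kappa m}N^{O(1)}$ on all systems whose core matrix is some $A_m$ with zero columns added.*

The proof is in Appendix B. All four constructions use non-core banks.

## 3.3 Examples

Say that the exposures have **distortion** at most $\Gamma\ge1$ if there are positive numbers $\alpha_j,\beta_i$ with

$$
\alpha_j\beta_i\le A_{ji}\le\Gamma\alpha_j\beta_i\qquad\text{whenever }A_{ji}>0.
$$

The factors $\alpha_j$ and $\beta_i$ are unrestricted, so banks may differ arbitrarily in size.

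**Proposition 12.** *Let $A\ne0$.*

*(i) We have $\nu\le\operatorname{rank}A\le|\mathcal C|$.*

*(ii) If the distortion is at most $\Gamma$ and each nonzero column of $A$ has at most $r$ zeros, then $\nu<\Gamma+r+1$.*

*(iii) Let the links $j\to i$, for $j\in\mathcal C$ and $i\ne j$, be present independently with probabilities at least $\varphi>0$. With probability at least $1-1/n$, every core matrix with this support and distortion at most $\Gamma$ has $\nu=O((\Gamma+\log n)/\varphi)$.*

*Proof.* (i) A separated set and its witnesses index a strictly diagonally dominant submatrix, which is nonsingular.

(ii) Let $j$ minimize $\alpha_j$ in a separated set $J$, and let $i$ be its witness. Then $\Gamma\alpha_j\beta_i\ge A_{ji}>(|J|-1-r)\alpha_j\beta_i$.

(iii) Put $m:=1+\lceil\max(2\Gamma,24\ln n)/\varphi\rceil$, and suppose that a separated set has $2m$ members. Let $J'$ consist of the $m$ members with the largest $\alpha_j$, and let $I$ consist of the witnesses of the others. Each bank in $I$ has fewer than $\Gamma$ debtors in $J'$, so $J'\times I$ contains fewer than $\Gamma m$ links.

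For fixed $J'$ and $I$, the expected number of links is at least $\varphi m(m-1)\ge2\Gamma m$. By Chernoff's bound, the event has probability at most $\exp(-\varphi m(m-1)/8)\le n^{-3m}$. There are at most $n^{2m}$ pairs $(J',I)$. $\square$

For fixed $\varepsilon$, the bound of Theorem 6 is thus polynomial for complete networks of bounded distortion, even if every bank is eligible and $A$ has full rank. It is quasi-polynomial with high probability for random networks of constant density and bounded distortion.

# 4 Conclusions

Once a small budget overrun is accepted, the worst-case difficulty of choosing equity infusions is governed by the separation number. For fixed accuracy, an exponent linear in $\nu$ suffices, and under ETH it is necessary up to logarithmic factors. With a strict budget, two core banks already make the problem NP-hard.

The result is a complexity bound, and its constants are too large for direct numerical use. It gives no gain over exhaustive search when $\nu$ is comparable to $|\mathcal C|$, as happens when each core bank has a creditor of its own. We have not determined the best dependence on $\varepsilon$, nor whether the term $\varepsilon M$ can be removed from the overrun.

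# A Proof of Lemma 7

*Large banks.* There are at most $t|w|/\eta=O(\nu'\delta^{-4}\log n)$ large banks. List all vectors $a$ with $a_j\in\{0,\delta^2w_j,2\delta^2w_j,\dots,w_j\}$ for large $j$, and $a_j=0$ otherwise. There are $n^{O(\nu'/\delta^5)}$ of them. Rounding $x$ down on the large banks gives a listed $a$, with total error at most $\delta^2|w|\le2\delta$. Set $x'_j:=a_j$ for these banks.

From now on, all vectors and sums are restricted to the small banks.

*Truncated columns.* For $i\in[n]$ and $b>0$, let

$$
f^{i,b}_j:=\min(A_{ji}/b,1),\qquad f_j^{i,0}:=\mathbf 1_{A_{ji}>0}.
$$

Let $0\le\mu\le w$. The function $b\mapsto t\langle f^{i,b},\mu\rangle$ is continuous and non-increasing on $[0,\infty)$, and it tends to zero. Let $b_i=b_i(\mu)$ be the least $b$ at which it is at most 1. If $b_i>0$, its value there is exactly 1. The function is affine in $1/b$ between consecutive entries of column $i$, so $b_i$ can be computed in $n^{O(1)}$ operations.

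Define the exceptional set

$$
X(\mu):=\{j:\ A_{ji}>b_i\text{ for some }i\}.
$$

We claim that

$$
\sum_{j\in X(\mu)}\mu_j\le\frac{4\nu}t.\tag{10}
$$

Form a random set $J$ by including each $j\in X(\mu)$ independently with probability $t\mu_j/2\le\eta/2$. For $j\in X(\mu)$, fix $i$ with $A_{ji}>b_i$, and put

$$
S_j:=\sum_{l\in J\setminus\{j\}}f_l^{i,b_i}.
$$

This variable is independent of the event $j\in J$, and its mean is at most $1/2$. Hence $S_j<1$ with probability at least $1/2$.

When $S_j<1$, each of its terms is below 1. So $A_{li}=b_if_l^{i,b_i}$ for all $l\in J\setminus\{j\}$, also in the case $b_i=0$. It follows that

$$
\sum_{l\in J\setminus\{j\}}A_{li}\le b_i<A_{ji}.
$$

The set $\{j\in J:S_j<1\}$ is therefore separated. Its expected size is at least $\frac t4\sum_{j\in X(\mu)}\mu_j$, which proves (10).

*The list.* The *tests at $\mu$* are the indicator vector of $X(\mu)$ and the vectors $f^{i,b}$, where $b$ is a positive entry of column $i$. There are at most $n^2+1$ tests. Build a tree with root $w$ and depth $\lceil4t/\delta^3\rceil$. The children of $\mu$ are the vectors with coordinates

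$$
\min\{w_j,\ \mu_j(1+\sigma f_j)\},
$$

where $f$ is a test at $\mu$ and $\sigma=\pm\delta/2$. This tree has $n^{O(\nu'/\delta^4)}$ nodes.

If some node has $\sum_{j\in X(\mu)}\mu_j>\delta$, then (10) certifies that $\nu>\nu'$. Otherwise, for every node $\mu$, set $V_i:=b_i(\mu)/t$ and pair $V$ with every listed $a$.

*Some node approximates $x$.* We show that there is a node $\mu$ all of whose tests $f$ satisfy

$$
|\langle f,\mu-x\rangle|\le\delta\big(\langle f,x\rangle+1/t\big).\tag{11}
$$

Consider the potential

$$
\Psi(\mu):=\sum_{j:\,w_j>0}\Big(x_j\ln\frac{x_j}{\mu_j}-x_j+\mu_j\Big)\ge0,
$$

with $0\ln0=0$. Since $x\le w$, we have $\Psi(w)\le|w|\le2/\delta$.

Suppose that a test $f$ violates (11), and give $\sigma$ the sign of $\langle f,x-\mu\rangle$. We have $f_j^2\le f_j$, and $\ln(1+r)\ge r-r^2$ for $|r|\le1/2$. So the multiplicative update changes $\Psi$ by

$$
\sigma\langle f,\mu\rangle-\sum_jx_j\ln(1+\sigma f_j)\le\sigma\langle f,\mu-x\rangle+\sigma^2\langle f,x\rangle\le-\frac{\delta^2}{2t}.
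$$

Clipping at $w_j\ge x_j$ does not increase $\Psi$. Following violated tests from the root, we therefore reach a node without any in at most $4t/\delta^3$ steps. Fix this node.

The vectors $f$ satisfying (11) form a convex set that contains $0$. For $b$ up to the smallest positive entry of column $i$, the vector $f^{i,b}$ does not depend on $b$. Between consecutive positive entries, it is a convex combination of two tests. Beyond the largest entry, it is a convex combination of a test and $0$. Hence (11) holds for every $f^{i,b}$ with $b\ge0$. Taking $b=b_i$ gives

$$
t\langle f^{i,b_i},x\rangle\le\frac{1+\delta}{1-\delta}\le1+3\delta,\tag{12}
$$

and, if $b_i>0$,

$$
t\langle f^{i,b_i},x\rangle\ge\frac{1-\delta}{1+\delta}\ge1-2\delta.\tag{13}
$$

*Conclusion.* Set $x'_j:=0$ on $X(\mu)$, and $x'_j:=x_j$ for the other small banks. Applying (11) to the indicator of $X(\mu)$ gives

$$
\sum_{j\in X(\mu)}x_j\le\frac{\delta+\delta/t}{1-\delta}\le2\delta.
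$$

Together with the error on the large banks, this proves (i).

Since $A_{ji}\ge b_if_j^{i,b_i}$, inequality (13) gives $\sum_jx_jA_{ji}\ge(1-2\delta)V_i$. This also holds trivially when $b_i=0$. Adding the large banks, for which $a_j\le x_j$, proves (ii).

Finally, outside $X(\mu)$ we have $A_{ji}=b_if_j^{i,b_i}\le b_i$. So (12) gives the bound on the sum in (iii), and each term satisfies $x_j'A_{ji}\le w_jb_i\le\eta V_i$. $\square$

# B Proof of Theorem 11

We use two known results.

* **Gap vertex cover.** There are constants $\alpha\in(0,1)$ and $\kappa_1>0$ for which the following task is NP-hard and, under ETH, cannot be done in time $2^{m/\log^{\kappa_1}m}$. Given a graph on $m$ vertices and an integer $M\le m$, distinguish the case where some vertex cover has size at most $M$ from the case where every cover has size greater than $M+\alpha m$. This follows from the quasi-linear PCP theorem of Dinur (2007), the sparsification lemma of Impagliazzo et al. (2001), and the standard reduction from 3-SAT.

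* **Gap 2-CSP** (Bafna et al., 2025). Consider instances with $m$ variables, alphabet $\Sigma$ and $O(m)$ binary constraints. Under ETH, there is a constant $\kappa_2$ such that no algorithm running in time $|\Sigma|^{m/\log^{\kappa_2}m}$ distinguishes satisfiable instances from those in which every assignment satisfies at most half of the constraints.

Take $\varepsilon_0:=\min(\alpha/6,1/200)$ and $\kappa:=\max(\kappa_1,\kappa_2)+2$. Vertex cover was used for bail-outs by Egressy and Wattenhofer (2021), and circuits were encoded in networks with credit default swaps by Schuldenzucker et al. (2017). Our gates use ordinary debt only.

**Building circuits from banks.** Let $s_i=0$, $p=1/2$ and $d=0$, and call $J_i:=y_i/2$ the *jump* of bank $i$. If $z-\xi_i\le c_i$, then $\Delta=u_i=0$. Otherwise $\Delta=J_i$ and $u_i=J_i+z-\xi_i-c_i$.

Any acyclic matrix $P\ge0$ with row sums at most one can be realized with any capitals and any nonnegative jumps. Indeed, process debtors before their creditors, and choose an integer $D_i\ge1$ large enough that $\gamma_i=c_i+D_i-y_i-Z_i\ge0$. These numbers have polynomial length.

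Core bank $j$ will have no interbank assets, capital $-e_j\le0$ and jump $J_j$. We call $e_j$ its *deficit*. The total loss of the core, and hence its unpaid debt, is at most $E:=\sum_{j\in\mathcal C}(e_j+2J_j)$.

Consider $r$ ordered gates $G$, with thresholds $\theta_G\ge0$. They have weights $A_{jG}\ge0$ from the core, with row sums at most one, and weights $b_{G'G}\ge0$ from earlier gates. Let $\beta:=\sum b_{G'G}>0$ and $\omega\in(0,1/2]$. Represent each gate by two non-core banks:

* The *sensor* of $G$ has capital $\theta_G$ and jump 0. Core bank $j$ owes it a fraction $A_{jG}$ of its debt.
* The *relay* of $G$ has capital 0 and jump $\beta$. The sensor owes it a fraction $\omega\beta/(E+2\beta)$ of its debt. The relay owes a fraction $b_{GG''}/\beta$ of its own debt to the sensor of each later gate $G''$.

Let $\phi_G$ be the unpaid debt of the relay divided by $\beta$. The write-down of the sensor is

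$$
z_G=\sum_jA_{jG}u_j+\sum_{G'}b_{G'G}\phi_{G'}.
$$

Say that $G$ *fires* if $z_G>\theta_G$, and is *silent* otherwise. By induction, $z_G\le E+2\beta$, a silent gate has $\phi_G=0$, and a firing gate has $\phi_G\in(1,1+\omega]$. Two inputs of weight 1 thus give an OR gate with threshold 0, and an AND gate with threshold $3/2$.

The sensors lose at most $E+2\beta$ in total, and each relay loses at most $3\beta$. So the total loss is at most $E':=2E+5r\beta$. The relay of the last gate owes nothing to other banks. Change its jump to $3KE'$. Then $L\le E'$ if the last gate is silent, and $L\ge3KE'$ if it fires. Consequently:

> (∗) If some strategy in $\mathcal A_M$ silences the last gate, then $L^*\le E'$, and every strategy with loss at most $2KL^*$ silences it.

In parts (b) to (d), only AND and OR gates receive inputs from other gates. Scaling their weights and thresholds by a small common factor, we may then assume that $E'\le3E$.

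**Proof of (a).** Take a 3-CNF formula in variables $X_1,\dots,X_m$. Put $w_l:=2^{m-l}$, $M:=2^m-1$ and $\omega:=2^{-m}/3$. Both core banks have deficit $M$ and jump 0. Every strategy in $\mathcal A_M$ gives $u_1+u_2\ge M$, and every nonnegative pair with sum $M$ is attained.

For $l=1,\dots,m$, create gates $G_l$ and $G_l'$ that fire, respectively, when

$$
u_1+\sum_{i<l}w_i\phi_{G_i'}>\sum_{i\le l}w_i-\frac23,\qquad u_2+\sum_{i<l}w_i\phi_{G_i}>\sum_{i\le l}w_i-\frac23.\tag{14}
$$

We divide these weights and thresholds by $m$, so that the core rows sum to one. Associate $G_l$ with the literal $\neg X_l$ and $G'_l$ with $X_l$. The last gate fires when, for some clause, the gates of all its literals fire.

For every $\xi\in\mathcal A_M$, at least one gate of each pair fires. Indeed, if this holds before $l$, the left sides in (14) add up to at least $2^m-1+\sum_{i<l}w_i$. The right sides add up to $2^m-\frac43+\sum_{i<l}w_i$, which is smaller. Thus the literals of the silent gates are consistent. If the last gate is silent, they satisfy the formula.

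Conversely, given a satisfying assignment, choose $u_1=\sum_lw_lX_l$ and $u_2=\sum_lw_l(1-X_l)$. We show by induction that the gates of true literals are silent. Suppose that $X_l=0$. For $i<l$ we have $\phi_{G_i'}\le(1+\omega)(1-X_i)$. The first left side in (14) is therefore at most

$$
\sum_{i<l}w_i+\sum_{i>l}w_i+\frac13=\sum_{i\le l}w_i-\frac23,
$$

and $G_l$ is silent. The case $X_l=1$ is symmetric. So the last gate is silent. By (∗), a $K$-approximate strategy decides satisfiability.

**Proof of (b).** Take a gap vertex cover instance. Core bank $j\in[m]$ has deficit 1 and jump $4^j$. Gate $i\in[m]$ has threshold $4^i/m$, with $A_{ji}=1/m$ for $j\le i$ and $A_{ji}=0$ otherwise. The rows of $A$ are ordered componentwise, so $\nu=1$.

We have $u_j=0$ if $\xi_j\ge1$, and $u_j\in(4^j,4^j+1]$ otherwise. Since $\sum_{j<i}(4^j+1)\le4^i$, gate $i$ is silent exactly when $\xi_i\ge1$. Let the last gate fire when the gates of both ends of some edge fire.

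A cover of size at most $M$ gives a strategy in $\mathcal A_M$ that silences the last gate. In the other case, silencing it costs more than $M+\alpha m\ge(1+\varepsilon_0)M$. Now apply (∗).

**Proof of (c).** Take a gap 2-CSP instance with $m$ variables and $q$ constraints. We may assume that every variable $X$ has degree $\deg X\ge1$ and that every constraint has a satisfying pair.

Let $Q$ be a power of two with $|\Sigma|<Q\le2|\Sigma|$. The supports of distinct nonzero linear forms on a binary vector space of size $Q$ give sets $S_a\subseteq[Q]$, for $a\in\Sigma$, with $|S_a|=Q/2$ and $|S_a\cap S_{a'}|=Q/4$ for $a\ne a'$.

For each variable $X$, create a group of $Q$ core banks with deficit $\deg X$ and jump 0. Gate $(X,a)$ has threshold $(\deg X)/4$. Its weight from bank $j$ of this group is $(1+\mathbf 1_{j\in S_a})/(2Q)$, and its weights from other groups are zero. One bank from each group forms a separated set, and no separated set contains three banks of the same group. Hence $m\le\nu\le2m$.

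The last gate is silent when every constraint has a satisfying pair of values whose two gates are silent. Let $M:=Qq$, so that $E=2M$.

Within a group, put $\zeta_j:=\min(\xi_j/\deg X,1)$. Gate $(X,a)$ is silent exactly when

$$
|\zeta|+\sum_{j\in S_a}\zeta_j\ge Q.
$$

One silent gate requires $|\zeta|\ge Q/2$, and $\zeta=\mathbf 1_{S_a}$ attains this bound. Two silent gates require $2Q\le3|\zeta|+Q/4$, that is, $|\zeta|\ge7Q/12$.

If the instance is satisfiable, the budget $M$ silences the last gate, and $L^*\le6M$. An $\varepsilon_0$-optimal strategy then silences it with $|\xi|\le(1+7\varepsilon_0)M$.

Suppose instead that at most half of the constraints can be satisfied, and that $\xi$ silences the last gate. Assign to each variable the value of one of its silent gates. Every violated constraint involves a variable with at least two silent gates, so these variables have total degree at least $q/2$. Thus

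$$
|\xi|\ge M+\frac Q{12}\cdot\frac q2=\frac{25}{24}M>(1+7\varepsilon_0)M.
$$

An $\varepsilon_0$-optimal strategy therefore distinguishes the two cases. Since $N=(m|\Sigma|)^{O(1)}\le|\Sigma|^{O(\log m)}$, the stated running time would contradict the gap 2-CSP bound.

**Proof of (d).** Take a gap vertex cover instance on $m$ vertices. Let $\chi:=\alpha/3$ and $m':=\lceil4m/\chi\rceil$, and write $A=A_{m'}$. For distinct members $j,l$ of the given separated set, put $W_{jl}:=A_{l,i(j)}/A_{j,i(j)}$, where $i(j)$ is the witness of $j$. These numbers add up to less than $m'$.

Repeatedly delete the index for which the row sum plus the column sum of $W$ is largest. When $q$ indices remain, this multiplies the total by at most $1-2/q$. When $2m$ remain, the total is therefore at most

$$
m'\cdot\frac{2m(2m-1)}{m'(m'-1)}\le\frac{4m^2}{m'}\le\chi m.
$$

At least $m$ of the remaining indices have row sum at most $\chi$. Identify $m$ of them with the vertices.

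Give these core banks deficit 1, and the other core banks deficit 0. All core jumps are 0, so $E=m$. Every column of $A$ becomes a gate. The gate $i(j)$ of a vertex $j$ has threshold $\chi A_{j,i(j)}$. The gates of the other columns have threshold 0 and feed no other gate. The gate of vertex $j$ is silent if $\xi_j\ge1$, and it fires if $\xi_j<1-\chi$. Define the last gate as in (b).

If there is a cover of size at most $M$, then $L^*\le3m$. An $\varepsilon_0$-optimal strategy then silences the last gate with

$$
|\xi|\le M+4\varepsilon_0m\le M+\tfrac23\alpha m.
$$

In the other case, silencing the last gate requires at least $1-\chi$ for each vertex of some cover. This costs more than $M+\alpha m-\chi m=M+\frac23\alpha m$. Since $m'=O(m)$ and $N=m^{O(1)}$, the stated running time would contradict the gap vertex cover bound. $\square$
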